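# THE EXACT LIMITS OF SMOOTHED PRINCIPAL COMPONENTS ANALYSIS: FROM PINSKER'S BOUND TO A PHASE TRANSITION

Claude

*Autonomous unpublished manuscript*

We determine how accurately smooth principal components can be estimated by any method. The model is Gaussian, with a fixed number of components observed in white noise of known level. The roughness of the components is bounded in terms of a quadratic penalty with discrete spectrum. Provided the sample size and the effective number of coefficients tend to infinity, the minimax error, in probability and with its exact constant, solves a single scalar equation. The equation contains Pinsker's bound and the high-dimensional formula for unsmoothed principal components as extreme cases, and it covers the range between them, where consistent estimation is impossible. The minimax error is attained by Silverman's method of smoothing by choice of norm, with a suitable penalty and a new rule for the smoothing parameter. Under mild growth conditions, hold-out validation attains the same bound for the unexplained signal variance, knowing only the ordered eigenbasis of the penalty. For the penalty $\int f''^2$, a large roughness bound and bounded strength of the weakest component, we find the sharp sample size below which the components cannot be recovered at all.

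*AMS subject classifications.* Primary 62H25, 62C20; secondary 62G05, 60B20.

*Key words and phrases.* Functional data analysis, minimax risk, phase transition, Pinsker's theorem, roughness penalty, spiked covariance.

## 1. Introduction.

Consider $n$ noisy curves whose main modes of variation are believed to be smooth. Silverman (1996), following Rice and Silverman (1991), proposed estimating these modes by a principal components analysis (PCA) in which orthonormality is imposed in a norm that penalizes roughness. He proved consistency, and used an expansion about zero smoothing to show that a little smoothing usually helps. This leaves open how much smoothing can achieve, and whether some quite different use of smoothness could achieve more.

We answer these questions for Gaussian data with a fixed number of components and white noise of unit level. Suppose that each component has variance at least $\ell$, and that unit functions in their span have roughness at most $\rho$. Let $\psi(s)$ be Pinsker's linear minimax risk for estimating such a function in white noise of variance $s$. We show that the minimax squared sine of the angle between the true and estimated subspaces is asymptotic to the solution $R$ of

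$$R=\psi\Big(\frac1{n\ell}+\frac1{n\ell^2(1-R)}\Big),\tag{1}$$

with $R=1$ if there is no solution below 1. The statement holds in probability, and requires $n\to\infty$ and $Rn\ell^2/(1+\ell)\to\infty$. The first term in the argument of $\psi$ is the noise variance that would remain if the scores were known. The second is the price of estimating the scores from components that are themselves in error.

The bound is attained by choice of norm, so in this model no other kind of procedure can do better. This remains true when the components are too weak or too detailed to be estimated consistently. For the penalty $\int f''^2$ on $[0,1]$, with $\rho\to\infty$ and $\ell$ bounded, there is a sharp transition at

$$n\ell^2=\frac{9\sqrt3}{10\pi}\,\rho^{1/4}.$$

Below it, every estimator is asymptotically orthogonal to the truth in the worst case. Above it, smoothed PCA is not.

Earlier theory for smooth components concerns consistent estimation. Qi and Zhao (2011) studied the asymptotics of Silverman's method. Minimax rates under various sampling schemes are given by Hall, Müller and Wang (2006), Amini and Wainwright (2012), Bourarach, Picard, Rivoirard and Roche (2026) and Yan and Yao (2026). These papers treat sampling schemes or covariances that ours does not, but they do not give exact constants or thresholds. Exact results without smoothness go back to Baik, Ben Arous and Péché (2005) and Paul (2007).

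The closest work is Bayesian; see Miolane (2018), Aubin et al. (2019) and especially Zhang and Mondelli (2024). The last paper treats one component in dimension proportional to $n$. After whitening, the component has a known Gaussian prior with a well-conditioned covariance. Its fixed point equation is the counterpart of (1) for a fixed prior, and its spectral estimator reweights the data using constants computed from that prior. Our results hold in the worst case over a smoothness class, allow several components of unknown strengths, and place no condition on the dimension, which may be infinite. We use Pinsker's (1980) idea of a least favourable Gaussian prior. The proofs use neither interpolation nor message passing.

Section 2 sets up the model and equation (1), and Section 3 describes the estimator. The minimax theorem is stated and proved in Section 4. Section 5 shows how to choose the norm from the data, and Section 6 works out the case of the second-derivative penalty.

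## 2. Notation and background.

### 2.1. *The model.*

Let $H$ be a real Hilbert space of dimension $p\le\infty$, with orthonormal basis $\phi_1,\phi_2,\dots$. The roughness of $f=\sum f_j\phi_j$ is

$$[f,f]=\sum q_jf_j^2,\qquad 0=q_1\le q_2\le\cdots,$$

where $q_j\to\infty$ if $p=\infty$. Write $Q$ for the diagonal operator with entries $q_j$. We observe

$$X_i=Wz_i+\xi_i,\qquad i=1,\dots,n.$$

Here $W=(\theta_1,\dots,\theta_r)$ maps $\mathbb R^r$ into $H$, $r<p$ is known, and all coordinates of the $z_i$ and $\xi_i$ are independent $N(0,1)$ variables. The covariance is $\Gamma=I+WW^T$, and its leading $r$ eigenfunctions span the range $\mathcal U$ of $W$. Curves recorded on a common grid, with independent Gaussian errors of known variance, give the case $p<\infty$.

For $\ell>0$ and $\rho>0$ with $\rho\ge q_r$, define

$$\mathcal C=\{W:\ W^TW\succeq\ell I,\ \ [\gamma,\gamma]\le\rho\|\gamma\|^2\text{ for all }\gamma\in\mathcal U\}.$$

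An estimator is an orthogonal projection $\hat\Pi$ of rank $r$. We use the losses

$$L=\max_{\gamma\in\mathcal U,\ \|\gamma\|=1}\|(I-\hat\Pi)\gamma\|^2,\qquad \bar L=\frac{\operatorname{tr}W^T(I-\hat\Pi)W}{\operatorname{tr}W^TW}.$$

The first is the squared sine of the largest principal angle. The second is the fraction of the signal variance left unexplained. Always $\bar L\le L$, with equality if $r=1$. Put

$$\kappa=1+\ell,\qquad \nu=n\ell^2/\kappa,\qquad s(x)=\frac1{n\ell}+\frac1{n\ell^2(1-x)},$$

so that $s(0)=1/\nu$.

### 2.2. *The risk equation.*

A *filter* is a diagonal operator $h$ with entries $h_j\in[0,1]$ and finite trace. Let $\mathcal A$ be the set of probability vectors $a$ with $\sum q_ja_j\le\rho$, and define

$$\tau=\sum h_j,\qquad V=\sum h_j^2,\qquad B=\sup_{a\in\mathcal A}\sum(1-h_j)^2a_j.$$

Thus $B$ is the largest squared bias of $h$ on a unit function of roughness at most $\rho$. Finally, set

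$$\psi(s)=\max_{a\in\mathcal A}\sum\frac{a_js}{a_j+s},\qquad R=\sup\{x\in[0,1):\psi(s(x))\ge x\},\qquad D=\Big(\min_{a\in\mathcal A}\sum a_j^2\Big)^{-1}.$$

The function $\psi$ is increasing and satisfies $\psi(cs)\ge c\psi(s)$ for $c\le1$, so it is continuous. Part (a) of the next lemma is Pinsker's saddle point. The quantity $D$ is familiar from minimax testing [Ingster (1993)].

**LEMMA 1.** (a) *The maximum defining $\psi(s)$ is attained at a unique $a$. The* Pinsker filter *$h_j=a_j/(a_j+s)$ is nonincreasing in $j$, and has $\tau=\psi(s)/s$ and $B+sV=\psi(s)$.*

(b) *If $0\le x<R$, then $\psi(s(x))\ge R/(1+R-x)>x$. Hence $R$ is the only solution of* (1) *in $(0,1)$ if there is one, and otherwise $R=1$.*

(c) *$R\ge\min\{1,D/(n\ell^2)\}$, and $R<1$ if and only if $n\ell^2>D$.*

PROOF. (a) The set $\mathcal A$ is convex and compact in the space of summable sequences, and the objective is strictly concave. Decreasing rearrangement preserves both $\mathcal A$ and the objective, so $a$ is nonincreasing. The gradient at $a$ has entries $(1-h_j)^2$, so optimality gives $B=\sum(1-h_j)^2a_j$. The identities follow by substitution.

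(b) Let $x<y<1$ with $\psi(s(y))\ge y$, and let $a$ be optimal at $s(y)$. Put $g_j=s(y)/(a_j+s(y))$ and $c=s(x)/s(y)$, so that $(1-y)/(1-x)\le c\le1$. By Jensen's inequality,

$$\psi(s(x))\ge\sum a_j\frac{cg_j}{1-(1-c)g_j}\ge\frac{cy}{1-(1-c)y}\ge\frac y{1+y-x}.$$

Now let $y$ approach $R$.

(c) Jensen's inequality and the bound $a_j\le1$ give

$$\frac1{D(1+s)}\le1-\psi(s)\le\frac1{1+Ds}.$$

The upper bound shows that $\psi(s(x))\ge x$ when $x\le D/(n\ell^2)$. If $n\ell^2>D$, the lower bound shows that $\psi(s(x))<x$ for $x$ near 1. □

## 3. Choosing the norm.

Fix a filter $h$, and put

$$N=n-r,\qquad u=\tau/N,\qquad \hat\Gamma=N^{-1}\sum_{i=1}^nX_iX_i^T.$$

For $\alpha>0$, consider the squared norm

$$\|f\|_\alpha^2=\|f\|^2+\alpha\sum f_j^2/h_j,\tag{2}$$

where $f_j$ must vanish if $h_j=0$. Let $\tilde\gamma_k(\alpha)$ successively maximize $f^T\hat\Gamma f$ subject to orthonormality in this norm, and let $\tilde\lambda_k(\alpha)$ be the maxima. These are Silverman's smoothed components. To compute them, multiply the data by $\{h(\alpha I+h)^{-1}\}^{1/2}$, carry out an ordinary PCA, and multiply the eigenfunctions by the same operator. They are well defined even when $p=\infty$, because $\tau$ is finite.

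We choose the smoothing parameter for the $k$th component by the rule

$$\hat\alpha_k=\sup\{\alpha>0:\ \tilde\lambda_k(\alpha)\ge1+u/\alpha\}.\tag{3}$$

That is, we smooth as much as possible while keeping the variance of the component above a specified noise level. Let $\hat\Pi_h$ be the projection onto the span of $\tilde\gamma_1(\hat\alpha_1),\dots,\tilde\gamma_r(\hat\alpha_r)$. If this does not define an $r$-dimensional space, use any fixed one.

The rule makes the estimate behave as if the linear smoother $h$ had been applied to a noisy copy of each component. It is related to the tuning of the Bethe Hessian in community detection [Saade, Krzakala and Zdeborová (2014); Dall'Amico, Couillet and Tremblay (2019)].

## 4. The minimax theorem.

### 4.1. *Statement of the results.*

Throughout, $r$ is fixed and $n\to\infty$. All of $p,Q,\ell,\rho$ and $h$ may depend on $n$.

**THEOREM 1.** *In the model of Section 2.1, suppose that $\nu R\to\infty$, and fix $\varepsilon>0$.*

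(a) *For every sequence of estimators,*

$$\sup_{W\in\mathcal C}\Pr\{L>(1-\varepsilon)R\}\to1.$$

*If $q_r=o(\rho)$, the same holds with $\bar L$ in place of $L$.*

(b) *Let $h$ be the Pinsker filter at $s(R)$, or any filter if $R=1$. Then $\hat\Pi_h$ satisfies*

$$\sup_{W\in\mathcal C}\Pr\{L>(1+\varepsilon)R\}\to0.$$

REMARKS. (i) When $R$ stays away from 1, $\nu R$ is of the order of the trace of the Pinsker filter. The hypothesis therefore says that the effective number of coefficients is large. It holds if $\nu\to\infty$ and $R$ stays away from 0, and in that case the minimax expected loss is $R+o(1)$. It also holds if $\nu\to\infty$ with $Q$ and $\rho$ fixed and $p=\infty$.

(ii) If $R\to0$, then $R\sim\psi(1/\nu)$, which is Pinsker's bound. If instead $Q=0$ and $p=cn$, then $\psi(s)=ps/(1+ps)$ and

$$1-R=\frac{(1-c/\ell^2)_+}{1+c/\ell},$$

which is Paul's (2007) formula for ordinary PCA.

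Part (b) is a special case of a bound for general filters.

**THEOREM 2.** *In the same model, let $x=x_n\in(0,1)$ satisfy $\limsup x<1$ and $\nu x\to\infty$. Suppose that the filter $h$ has $\tau=O(\nu x)$ and*

$$B+Vs(x)\le x\{1+o(1)\}.\tag{4}$$

*Then, uniformly over $W\in\mathcal C$, the estimator $\hat\Pi_h$ has $L\le x\{1+o_p(1)\}$. Moreover $\hat\alpha_k/\mu_k\to1$ in probability, where $\mu_1\ge\dots\ge\mu_r$ are the eigenvalues of $W^ThW$.*

To deduce Theorem 1(b), pass to a subsequence along which $R$ converges. If the limit is 1 there is nothing to prove. Otherwise take $x=R$ and use Lemma 1(a).

The last assertion of Theorem 2 bears on the use of one smoothing parameter for all components. Relative to the penalty $\sum(h_j^{-1}-1)f_j^2$, the norm (2) has smoothing parameter $\alpha/(1+\alpha)$, up to an overall scale. This is nearly the same for all components that are much stronger than the noise. For weak components it is proportional to $\mu_k$.

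### 4.2. *The behaviour of the noise.*

Both halves of the proof rest on one lemma. Let $\xi_1,\dots,\xi_N$ be independent white noises, and define

$$S=N^{-1}\sum h^{1/2}\xi_i\xi_i^Th^{1/2},\qquad J_\alpha=(\alpha+u)(I+h/\alpha)-S,$$

$$G_\alpha=J_\alpha^{-1},\qquad \Delta_\alpha=(\alpha+u)G_\alpha-I.$$

For a pair $\alpha,\alpha'$, put

$$w=\frac V{N\alpha\alpha'},\qquad \chi=N^{-1}\operatorname{tr}(SG_\alpha hG_{\alpha'}).$$

Operator norms are written $\|\cdot\|$. The letters $c$ and $C$ denote positive constants unless defined otherwise.

**LEMMA 2.** *Suppose that $\tau\le d$, where $d\to\infty$ and $\eta^2=d/\nu$ is bounded. Let $\alpha_0\asymp\ell$ satisfy $\limsup V/(N\alpha_0^2)<1$. Then, with probability tending to 1,*

$$J_\alpha\succeq c\alpha I\quad\text{and}\quad\|\Delta_\alpha\|\le C\eta\qquad\text{for all }\alpha\ge\alpha_0.$$

*Further, let $T$ be an operator independent of $S$, with trace norm at most 1. Uniformly in $\alpha,\alpha'\ge\alpha_0$,*

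$$\operatorname{tr}T\Delta_\alpha=o_p(\eta),\tag{5}$$

$$\operatorname{tr}T\{(1-w)\Delta_\alpha h\Delta_{\alpha'}-wh\}=o_p(\eta^2),\tag{6}$$

$$(1-w)\chi-w=o_p(\eta^2).\tag{7}$$

*The bound* (5) *also holds for the derivative with respect to $z=\alpha_0/\alpha\in[0,1]$.*

PROOF. We may take $T$ to be deterministic. Note that $u=O(\eta^2\ell^2/\kappa)$. Koltchinskii and Lounici (2017) show that for $t\ge1$, with probability at least $1-e^{-t}$,

$$\|S-h\|\le C\{\sqrt{(\tau+t)/N}+(\tau+t)/N\}.$$

Hence $\|S-h\|=O(\eta\ell)$ and $\|S\|=O(\kappa)$, both with probability tending to 1 and in every fixed moment.

*Step 1: positivity.* Let $e=e_0/\kappa$, where $e_0\le1/2$ is a small constant, and put $g=h(I-eh)^{-1}$. Let $\Xi$ have rows $\xi_i^T$. For unit $a\in\mathbb R^N$ and $v$ in the image of the unit ball under $g^{1/2}$, compare the processes

$$a^T\Xi v-\sqrt N\|v\|\qquad\text{and}\qquad\|v\|(a^T\xi'-\sqrt N)+v^T\xi'',$$

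where $\xi',\xi''$ are independent standard Gaussian vectors. The means agree. The variance of an increment of the second exceeds that of the first by at least $(\|v\|-\|v'\|)^2$. By the Sudakov–Fernique inequality [in the form of Vitale (2000)], the expected supremum of the first is at most $\sqrt{\operatorname{tr}g}+2$.

This supremum is $\sqrt2$-Lipschitz in $\Xi$. So, with probability tending to 1, for all $\omega$,

$$(\omega^TS\omega)^{1/2}\le(\omega^Th\omega)^{1/2}+\{u'\,\omega^T(I-eh)\omega\}^{1/2},$$

where

$$u'=\frac{(\sqrt{\operatorname{tr}g}+d^{1/4})^2}N\le u+\frac{eV}{(1-e)N}+o(\ell^2/\kappa).$$

Put $\bar\alpha=\alpha/(1+e\alpha)$. The Cauchy–Schwarz inequality gives

$$S\preceq(1+u'/\bar\alpha)\{h+\bar\alpha(I-eh)\}=(\bar\alpha+u')(I+h/\alpha),$$

and therefore

$$J_\alpha\succeq\Big\{\frac{e\alpha^2}{1+e\alpha}-(u'-u)\Big\}(I+h/\alpha).$$

The factor in braces increases with $\alpha$. If $c_1$ and $e_0$ are small enough, it is at least $c\ell^2/\kappa$ at $\alpha=(1-c_1)\alpha_0$. Thus $J_\alpha\succeq c_2uh/\alpha$ for all $\alpha\ge(1-c_1)\alpha_0$. Finally, take $c=\min(c_1,c_2)$ and $\alpha_-=(1-c)\alpha$. For $\alpha\ge\alpha_0$,

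$$J_\alpha=J_{\alpha_-}+c\alpha I-cuh/\alpha_-\succeq c\alpha I.$$

*Step 2: imaginary arguments.* Let $\alpha_0/\alpha$ and $\alpha_0/\alpha'$ be fixed, small and purely imaginary. The imaginary part of $J_\alpha$ is $(\operatorname{Im}\alpha)(I-uh/|\alpha|^2)$, so $\|G_\alpha\|\le2/|\alpha|$ for every sample. Since $\Delta_\alpha=G_\alpha(S-h-uh/\alpha)$, its norm is $O(\eta)$ in every fixed moment. The estimates below are free of the dimension, so it suffices to derive them for $h$ of finite rank.

If a scalar function $f$ of $S$ has differential $\operatorname{tr}(A\,dS)$, the Gaussian Poincaré inequality gives

$$\operatorname{var}f\le4N^{-1}E\big[\|S\|\min\{\|A\|_F^2,\ \tau\|A\|^2\}\big],$$

where $\|\cdot\|_F$ is the Hilbert–Schmidt norm. Put $\zeta=N^{-1}\operatorname{tr}SG_\alpha$. Using $dG_\alpha=G_\alpha(dS)G_\alpha$, we obtain

$$\operatorname{var}\zeta=O(\ell^2/\nu^2),\qquad\operatorname{var}\chi=O(1/\nu^2),$$

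$$\operatorname{var}\operatorname{tr}T\Delta_\alpha=O(1/\nu),\qquad\operatorname{var}\operatorname{tr}T\Delta_\alpha h\Delta_{\alpha'}=O(\eta^2/\nu).\tag{8}$$

Next, suppose that an operator $F(S)$ has as differential a sum of terms $A_1(dS)A_2$. Gaussian integration by parts gives

$$E(SF)=hE\Big[F+N^{-1}\sum\{A_1^TSA_2+\operatorname{tr}(SA_1)A_2\}\Big].$$

Apply this to $G_\alpha$ and to $K=G_\alpha hG_{\alpha'}$, and use the variance bounds for $\zeta$ and $\chi$. With errors in operator norm,

$$E(SG_\alpha)=h\{(1+E\zeta)EG_\alpha+O(1/\nu)\},\tag{9}$$

$$E(SK)=h\{(1+E\zeta)EK+E\chi\,EG_{\alpha'}+O(1/(\ell\nu))\}.\tag{10}$$

Let $e'=E\zeta-u/\alpha$. From $J_\alpha G_\alpha=I$ and (9),

$$(\alpha+u)EG_\alpha=I+e'hEG_\alpha+O(1/\nu).$$

The trace of (9) gives $E\zeta=(1+E\zeta)N^{-1}\operatorname{tr}(hEG_\alpha)+O(u/\nu)$. Write $1+E\zeta=(\alpha+u)/\alpha+e'$ and combine the last two equations to get

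$$e'\Big\{1-\frac{\operatorname{tr}h^2EG_\alpha}{N\alpha}-\frac{\operatorname{tr}hEG_\alpha}N\Big\}=O(\ell/\nu).$$

The two fractions have modulus at most $2u/|\alpha|^2$ and $2u/|\alpha|$. Both bounds are below $1/4$ when $\alpha_0/\alpha$ is small. Hence $e'=O(\ell/\nu)$ and $E\Delta_\alpha=O(1/\nu)$.

Similarly, $J_\alpha K=hG_{\alpha'}$ and (10), together with $E\chi=O(1)$, give

$$(\alpha+u)(\alpha'+u)EK=(1+E\chi)h+O(1/\nu).$$

Thus $E\Delta_\alpha h\Delta_{\alpha'}=(E\chi)h+O(1/\nu)$. The trace of (10) now reads

$$E\chi=\frac{(1+E\chi)V}{N\alpha(\alpha'+u)}+\frac{uE\chi}{\alpha'+u}+O(1/\nu),$$

so that $(1-w)E\chi=w+O(1/\nu)$. Since $1/\nu=o(\eta^2)$, these means and the variances (8) prove (5)–(7) at the chosen imaginary points.

*Step 3: continuation.* In terms of $z=\alpha_0/\alpha$, we have $(\alpha+u)^{-1}J_\alpha=I-\Phi(z)$, where

$$\Phi(z)=\frac{z\,(S-h-uzh/\alpha_0)}{\alpha_0+uz}.$$

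With probability tending to 1, $\Phi$ is analytic and $O(\eta)$ on a fixed complex neighbourhood of $[0,1]$. By Step 1, $(I-\Phi)^{-1}$ is bounded on $[0,1]$, and hence on a smaller fixed neighbourhood. There $\Delta=(I-\Phi)^{-1}\Phi=O(\eta)$, and both $w$ and $\chi$ are $O(\eta^2)$.

The left sides of (5)–(7), divided by $\eta$, $\eta^2$ and $\eta^2$, are therefore bounded analytic functions of $(z,z')$. By Step 2, every subsequence has a further subsequence along which they tend to zero almost surely at all small rational imaginary points. Vitali's theorem gives locally uniform convergence of the functions and their derivatives. □

### 4.3. *Proof of Theorem 2.*

*General structure.* We reduce (3) to an $r\times r$ problem. We then show that the estimated space is the range of a smoothed copy of $W$ plus noise, and bound the noise variance by $Vs(L)$. Comparison with (4) gives the result.

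*Reduction.* Take any sequence $W\in\mathcal C$, and condition on the $n\times r$ matrix $Z$ of scores. An orthogonal transformation of the $n$ observations gives

$$\hat\Gamma=yy^T+N^{-1}\sum_{i\le N}\xi_i\xi_i^T,\qquad y=W(Z^TZ/N)^{1/2}+N^{-1/2}\Xi_0,\tag{11}$$

where the $r$ columns of $\Xi_0$ and the $\xi_i$ are independent white noises. Since $Z^TZ/N\to I$ in probability, we may treat $Z$ as a deterministic sequence with this limit.

Put $d=\max(\tau,\nu x)$. Then rename $W(Z^TZ/N)^{1/2}$ as $W$, and the least eigenvalue of the new $W^TW$ as $\ell$. This leaves $\mathcal U$ unchanged, changes each $\mu_k$ by a factor $1+o(1)$, and decreases $\ell$ by at most such a factor. So (4) still holds, and $\eta^2=d/\nu=O(x)$ with the new $\nu$.

Let $\beta=1-\sqrt B$, which is bounded away from zero. Unit vectors $\gamma\in\mathcal U$ satisfy $\gamma^Th\gamma\ge\beta$, so $M=W^ThW\succeq\beta\ell I$. By (4),

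$$\frac V{n\ell^2}\le(1-x)(x-B)+o(1)\le\beta^2\Big(\frac{1+\sqrt B}2\Big)^2+o(1).$$

Hence Lemma 2 applies with $\alpha_0=(1-c)\beta\ell$ for a small constant $c$.

*The smoothing parameters.* Put $U=WM^{-1/2}$ and $Y=h^{1/2}yM^{-1/2}$. Then $Y$ is independent of $S$, and

$$U^ThU=I,\qquad I\preceq U^TU\preceq\beta^{-1}I,\qquad Y^TY=I+uM^{-1}+o_p(1).$$

For $f=h^{1/2}\omega$ we have

$$(1+u/\alpha)\|f\|_\alpha^2-f^T\hat\Gamma f=\omega^T(J_\alpha-YMY^T)\omega.$$

Thus $\tilde\lambda_k(\alpha)\ge1+u/\alpha$ exactly when $J_\alpha-YMY^T$ has at least $k$ nonpositive eigenvalues. For $\alpha\ge\alpha_0$, take Schur complements. The numbers of negative and of zero eigenvalues are those of

$$F(z)=z(\alpha+u)(M^{-1}-Y^TG_\alpha Y)=\alpha_0M^{-1}-zI-z\Theta(z),$$

where $\Theta=Y^TY-I-uM^{-1}+Y^T\Delta_\alpha Y$. By (5), $\Theta$ and its derivative are uniformly $o_p(1)$.

With probability tending to 1, therefore, $F(0)\succ0$, $F(1)\prec0$ and $F'=-I+o_p(1)$. Each eigenvalue of $F$ crosses zero exactly once, at points $z_1\le\dots\le z_r$, and $\hat\alpha_k=\alpha_0/z_k$. Weyl's inequality gives $\hat\alpha_k/\mu_k\to1$.

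Choose unit vectors $b_k$ with $F(z_k)b_k=0$, taking them orthogonal when the $z_k$ coincide. The identity $b_j^T\{F(z_j)-F(z_k)\}b_k=0$ shows that $b_j^Tb_k=o_p(1)$ whenever $j\ne k$. Also

$$M^{-1}b_k=b_k/\hat\alpha_k+o_p(1/\ell).\tag{12}$$

The corresponding null vectors of $J_{\hat\alpha_k}-YMY^T$ are $G_{\hat\alpha_k}Yb_k$. So the estimated space is the range of

$$\hat U=hU+E,\qquad E=E_1+E_2,$$

where

$$E_1=N^{-1/2}h\,\Xi_0M^{-1/2},\qquad E_2b_k=h^{1/2}\Delta_{\hat\alpha_k}Yb_k.$$

*The size of the noise.* Direct calculation gives $E_1^TE_1=(V/N)M^{-1}+o_p(\eta^2)$. For deterministic unit $f$, direct calculation for $E_1$ and (5) for $E_2$ give

$$f^TE=o_p(\eta).\tag{13}$$

Since $E_1$ is independent of $S$ and is $O_p(\eta)$, (5) also gives $E_1^TE_2=o_p(\eta^2)$. In the same way, $\hat U^T\hat U=Y^ThY+E_2^TE_2+o_p(1)$. By (6),

$$b_j^TE_2^TE_2b_k=\frac V{N\hat\alpha_j\hat\alpha_k}\,b_j^T\hat U^T\hat Ub_k+o_p(\eta^2).$$

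Using (12) and $V/(N\ell^2)=O(\eta^2)$, we conclude that

$$E^TE=\frac VN\big(M^{-1}+M^{-1}\hat U^T\hat UM^{-1}\big)+o_p(\eta^2).\tag{14}$$

We have $\|\hat U\|=O_p(1)$, and (13) gives $U^T\hat U=I+o_p(1)$. So $\hat U$ has rank $r$ and $(1-L)^{-1}=O_p(1)$.

Let $\gamma=Ub$ be a unit vector at which $L$ is attained, and put $a=M^{-1/2}b$. Then $\|b\|\le1$ and $\gamma=Wa$, so $b^TM^{-1}b=\|a\|^2\le1/\ell$. The projection of $v=\hat UM^{-1}b$ onto $\mathcal U$ is

$$U(U^TU)^{-1}U^Tv=W(W^TW)^{-1}a+o_p(1/\ell),$$

which has norm at most $\{1+o_p(1)\}/\ell$. Both subspaces have dimension $r$, so the squared norm of this projection is at least $(1-L)\|v\|^2$. Substitution in (14) yields

$$\|Eb\|^2\le Vs(L)+o_p(x).\tag{15}$$

*Conclusion.* On the event $L>x$, put $\lambda=(1-L)/(1-x)\in(0,1)$, and note that $\lambda s(L)\le s(x)$. Since $\|h\gamma\|\ge\beta$,

$$\|\gamma-\lambda h\gamma\|^2\le1-\lambda+\lambda B-\lambda(1-\lambda)\beta^2.$$

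Write $\gamma-\lambda h\gamma=(1-\lambda)\gamma+\lambda(I-h)\gamma$. By (13), its inner product with $Eb$ is $(1-\lambda)o_p(1)+o_p(x)$. Hence (15) and (4) give

$$L\le\|\gamma-\lambda\hat Ub\|^2\le1-\lambda+\lambda x-(1-\lambda)\{\lambda\beta^2-o_p(1)\}+o_p(x).$$

But $1-\lambda+\lambda x=L$, and $\lambda^{-1}=O_p(1)$. Therefore $L-x\le1-\lambda=o_p(x)$. □

### 4.4. *Proof of Theorem 1(a).*

*General structure.* We put a Gaussian prior on one component and replace its posterior by a Gaussian law. The replacement costs a factor $e^{o(\nu R)}$. Under the Gaussian law, an error smaller than the asserted one has probability at most $e^{-c\nu R}$.

*The prior.* Fix $\varepsilon<1/3$, and take $\delta>0$ so small that $(1-\delta)(1+\delta)^{-3}>1-\varepsilon^2$. In this subsection $N=n-1$. Define

$$x=(1-\varepsilon)R,\qquad\ell_1=(1+\delta)\ell,\qquad\kappa_1=1+\ell_1,$$

$$m=\ell_1(1-x),\qquad t=\frac m{1+m},\qquad\sigma=\frac1{N\ell_1t}.$$

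Then $\sigma\asymp1/\nu$ and $\sigma\ge s(x)/(1+\delta)^2$. By Lemma 1(b), $\psi(\sigma)\ge(1+\delta)^{-2}R/(1+\varepsilon)$.

Let $a$ attain $\psi(\sigma)$. Discard the indices $j\le r$ and those with $q_ja_j>\rho(\nu R)^{-1/2}$. There are at most $r+(\nu R)^{1/2}$ of these, and each contributes at most $\sigma$ to $\psi(\sigma)$, so the total lost is $o(R)$. At a further cost of $o(R)$, keep only a finite set of indices. On this set put $a_j'=c_0\min(a_j,\sigma/\delta)$, and put $a_j'=0$ elsewhere.

Capping $a_j$ at $\sigma/\delta$ reduces its contribution by a factor of at most $1+\delta$. So for large $n$ we can choose $c_0\le1-\delta$ to make

$$\sum\frac{a_j'\sigma}{a_j'+\sigma}=x.$$

Let $\Lambda=\ell_1\operatorname{diag}(a_j')$ and $m_0=\ell_1-\operatorname{tr}\Lambda\ge\delta\ell_1$. The cap ensures that $\operatorname{tr}\Lambda=O(\ell R)$ and $\|\Lambda\|=O(\ell/\nu)$. Our prior for one component is

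$$\theta=\sqrt{m_0}\,\phi_1+\vartheta,\qquad\vartheta\sim N(0,\Lambda).$$

Chebyshev's inequality gives

$$\|\theta\|^2=\ell_1+o_p(\ell R),\qquad[\theta,\theta]\le\ell_1\rho\{1-\delta+o_p(1)\}.\tag{16}$$

We claim that, in the one-component model with this prior, every data-dependent projection $\hat\Pi$ of rank $r$ satisfies

$$\Pr\{\|(I-\hat\Pi)\theta\|^2\le(1-\varepsilon)\ell_1x\}\to0.\tag{17}$$

This implies the theorem, as follows. For $L$, take $W=(\theta,\sqrt\ell\phi_2,\dots,\sqrt\ell\phi_r)$, which lies in $\mathcal C$ with probability tending to 1. Revealing the scores of the last $r-1$ components reduces the problem to (17). So $L>(1-3\varepsilon)R$ with probability tending to 1.

For $\bar L$, take $\theta_k=\sqrt{m_0}\phi_k+\vartheta_k$ with independent $\vartheta_k\sim N(0,\Lambda)$. Then

$$W^TW=\ell_1\{I+o_p(1)\},\qquad W^TQW\preceq\ell_1\{q_r+(1-\delta)\rho+o_p(\rho)\}I.$$

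If $q_r=o(\rho)$, again $W\in\mathcal C$ with probability tending to 1. Apply (17) to each $\theta_k$, with $\phi_k$ in place of $\phi_1$, after revealing the other components and their scores.

*Some identities.* Put $h_j=a_j'/(a_j'+\sigma)$, $m_1=\operatorname{tr}\Lambda h$ and $m_2=\operatorname{tr}\Lambda h^2$. We have $\Lambda(I-h)=h/(Nt)$, and this operator has trace $\ell_1x$. It follows that

$$u=t\ell_1x,\qquad m+u=t\kappa_1,\qquad m_1=m-m_0,\qquad V/N=t(m_1-m_2).$$

Consequently $w=V/(Nm^2)$ satisfies

$$w\le m_1/m\le1-\delta,\qquad m_0w+m_2+V/N=(1-w)m_1.\tag{18}$$

Lemma 2 therefore applies with $\alpha_0=m$, $d=\tau\asymp\nu R$ and $\eta^2\asymp R$. Below, $J,G,\Delta$ and $\chi$ are evaluated at $\alpha=\alpha'=m$, on the coordinates where $h_j>0$.

*A Gaussian substitute for the posterior.* The likelihood is proportional to

$$(1+\|\theta\|^2)^{-n/2}\exp\Big\{\frac N2\,\frac{\theta^T\hat\Gamma\theta}{1+\|\theta\|^2}\Big\}.\tag{19}$$

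Let $\mathsf Q$ be the law obtained from the prior when (19) is replaced by

$$\exp\Big\{\frac N2\Big(\frac{\theta^T\hat\Gamma\theta}{\kappa_1}-\|\theta\|^2\Big)\Big\}.\tag{20}$$

Use the representation (11) with one component, and put

$$\bar y=h^{1/2}y,\qquad\hat J=J-\bar y\bar y^T,\qquad b=N^{-1}\sum_{i\le N}(\phi_1^T\xi_i)\,h^{1/2}\xi_i.$$

Since $h_1=0$, the vector $b$ is $N(0,S/N)$ given $S$ and $y$. Write $\vartheta=h^{1/2}\omega$. The prior precision of $\omega$ is $Nt(I-h)$, and $t\kappa_1(I-h)+\kappa_1h=(m+u)(I+h/m)$. Completing the square shows that, provided $\hat J\succ0$, under $\mathsf Q$

$$\omega\sim N\big(\bar\omega,\ \kappa_1N^{-1}\hat J^{-1}\big),\qquad\bar\omega=\sqrt{m_0}\,\hat J^{-1}\{(\phi_1^Ty)\bar y+b\}.$$

*Its mean and covariance.* Chebyshev's inequality gives $\phi_1^Ty=\sqrt{m_0}\{1+o_p(1)\}$ and

$$\bar y^T\bar y=m_1+u+o_p(\ell R),\qquad\bar y^Th\bar y=m_2+V/N+o_p(\ell R).$$

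Both of these are $O_p(\ell R)$. By (5),

$$1-\bar y^TG\bar y=\frac{m_0}{m+u}+o_p(1),$$

and the leading term is bounded away from zero. Thus $\hat J\succeq(1-\bar y^TG\bar y)J\succeq c\ell I$ with probability tending to 1. Also $\bar y^TGb=o_p(\sqrt\ell)$. The Sherman–Morrison formula now gives

$$\bar\omega=\sqrt{m_0}\,Gb+\{1+o_p(1)\}(I+\Delta)\bar y.$$

Given $S$ and $y$, the form $b^TGhGb$ has mean $\chi$ and variance $O_p(R/\nu)$. The cross term in $\bar\omega^Th\bar\omega$ is $O_p(\ell\sqrt{R/\nu})=o_p(\ell R)$. Hence (5)–(7) and (18) give

$$\|h^{1/2}\bar\omega\|^2=\frac{m_0w+m_2+V/N}{1-w}+o_p(\ell R)=m_1+o_p(\ell R).\tag{21}$$

The covariance of $\theta$ under $\mathsf Q$ is $\Omega=\kappa_1N^{-1}h^{1/2}\hat J^{-1}h^{1/2}$. Apply (5) with $T=h/\tau$, and note that $\hat J^{-1}-G$ has rank at most one. With probability tending to 1,

$$\|\Omega\|\le C\ell/\nu,\qquad\operatorname{tr}\Omega=\frac{\kappa_1u}{m+u}+o_p(\ell R)=\ell_1x+o_p(\ell R).\tag{22}$$

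Now $m_0+m_1+\ell_1x=\ell_1$. So (21) and (22) show that, under $\mathsf Q$, $\|\theta\|^2$ has mean $\ell_1+o_p(\ell R)$ and variance $o_p(\ell^2R^2)$.

We also need a rough bound on $\theta^T\hat\Gamma\theta$. We have

$$\theta^T\hat\Gamma\theta\le2m_0\phi_1^T\hat\Gamma\phi_1+2\omega^T(S+\bar y\bar y^T)\omega.$$

Here $\phi_1^T\hat\Gamma\phi_1$ and $\|S+\bar y\bar y^T\|$ are $O_p(\kappa)$, $\|\bar\omega\|^2=O_p(\ell)$, and $\operatorname{tr}(S+\bar y\bar y^T)=O_p(\nu+\ell)$. Thus the $\mathsf Q$-mean of $\theta^T\hat\Gamma\theta$ is $O_p(\ell\kappa)$. The true $\theta$ also has $\theta^T\hat\Gamma\theta=O_p(\ell\kappa)$, since the conditional mean of this form is $(n/N)\|\theta\|^2(1+\|\theta\|^2)$.

*Conclusion.* Let $\delta_n\to0$ sufficiently slowly, and define

$$\mathcal T=\{\theta:\ |\|\theta\|^2-\ell_1|\le\delta_n\ell R,\ \ \theta^T\hat\Gamma\theta\le\delta_n^{-1/2}\ell\kappa\}.$$

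By (16) and the preceding bounds, the true $\theta$ lies in $\mathcal T$, and $\mathsf Q(\mathcal T)\ge1/2$, with probability tending to 1. The logarithm of the ratio of (19) to (20) is

$$\frac N2\,\theta^T\hat\Gamma\theta\Big(\frac1{1+\|\theta\|^2}-\frac1{\kappa_1}\Big)+\frac N2\{\|\theta\|^2-\log(1+\|\theta\|^2)\}-\frac12\log(1+\|\theta\|^2).$$

Its oscillation over $\mathcal T$ is $O(\delta_n^{1/2}\nu R)$. For any set $\mathcal E$, the posterior probability of $\mathcal E\cap\mathcal T$ is therefore at most $2e^{o(\nu R)}\mathsf Q(\mathcal E)$.

Take $\mathcal E$ to be the set of $\theta$ in (17). Under $\mathsf Q$, the variable $\|(I-\hat\Pi)\theta\|$ is a $\|\Omega\|^{1/2}$-Lipschitz function of a standard Gaussian vector. Its second moment is at least $\operatorname{tr}\Omega-r\|\Omega\|$. Gaussian concentration and (22) give $\mathsf Q(\mathcal E)\le e^{-c\nu R}$ with probability tending to 1. Averaging over the data proves (17). □

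## 5. Choosing the filter from the data.

The Pinsker filter depends on $\ell$, $\rho$ and the $q_j$. In the Gaussian sequence model, Efroimovich and Pinsker (1984) showed that such knowledge is unnecessary. We obtain the corresponding result with a hold-out version of the cross-validation score of Silverman (1996).

Let $\delta=1/\log\log n$. Let $\mathcal H$ be the set of nonzero nonincreasing filters with the following two properties.

- Every nonzero entry is of the form $(1+\delta)^{-k}\ge\delta$, for an integer $k\ge0$.
- Every nonempty set $\{j:h_j\ge v\}$ with $v>0$ has size $\min\{p,\lfloor(1+\delta)^i\rfloor\}\le n^3$, for an integer $i\ge0$.

Counting the choices at each level gives $\log|\mathcal H|=O(\delta^{-3})$. The procedure is as follows.

1. Set aside $n_2=\lceil\delta n\rceil$ observations.
2. Compute $\hat\Pi_h$ from the other observations, for every $h\in\mathcal H$.
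3. Select the $\hat\Pi_h$ that maximizes $\sum\|\hat\Pi_hX_i\|^2$ over the observations set aside.

**THEOREM 3.** *In the model of Section 2.1, suppose that $\nu R\ge\log n$ and $\ell\le n$. Then the selected estimator satisfies $\bar L\le R\{1+o_p(1)\}$, uniformly over $W\in\mathcal C$.*

By Theorem 1(a), this bound is exactly minimax for $\bar L$ when $q_r=o(\rho)$, and in particular when $r=1$. One procedure attains it simultaneously for all penalties with the given ordered eigenbasis, and all $\ell$ and $\rho$ satisfying these conditions.

PROOF. We may suppose that $\limsup R<1$. Start from the Pinsker filter at $s(R)$. Set entries below $\delta$ to zero, round the others up to the permitted values, and enlarge the level sets to the permitted sizes. This is possible because at most $\tau/\delta\le\nu/\delta\le n^2/\delta$ entries remain.

These operations multiply $B$ by at most $(1-\delta)^{-2}$, and $V$ and $\tau$ by at most $(1+\delta)^3$. By Theorem 2, the resulting member of $\mathcal H$ has $\bar L\le R\{1+o_p(1)\}$.

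Now condition on the training data. Let $\Pi$ be the projection onto $\mathcal U$, and for a candidate $\hat\Pi$ put $\mathcal L=\operatorname{tr}W^T(I-\hat\Pi)W$. For a held-out observation, $\|\Pi X\|^2-\|\hat\Pi X\|^2$ is a Gaussian quadratic form with matrix $A=\Gamma^{1/2}(\Pi-\hat\Pi)\Gamma^{1/2}$ and mean $\mathcal L$.

Decompose $A$ along $\mathcal U\oplus\mathcal U^\perp$, and use $\Gamma\Pi\preceq(\kappa/\ell)WW^T$. The two diagonal blocks are semidefinite, with traces of modulus at most $\kappa\mathcal L/\ell$. The off-diagonal block has squared Hilbert–Schmidt norm at most $\kappa\mathcal L/\ell$. So

$$\|A\|_F\le C\{\kappa\mathcal L/\ell+(\kappa\mathcal L/\ell)^{1/2}\}.$$

Put $t=\delta^{-4}$. By the Hanson–Wright inequality and a union bound, with probability tending to 1 the held-out average of the form is within $C\|A\|_F\sqrt{t/n_2}$ of $\mathcal L$ for every candidate. Furthermore,

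$$\frac{\kappa^2t}{\ell^2n_2}\le\delta^{-5}\Big(\frac2\nu+\frac1n\Big)\to0,\qquad\frac{\kappa t}{\ell n_2}\le\frac{\ell}{\delta^5\nu}=o(\ell R).$$

The error is thus $o(\mathcal L)+o(\ell R)$, uniformly over the candidates. Since $\operatorname{tr}W^TW\ge\ell$, the selected candidate has $\bar L$ at most $1+o(1)$ times the smallest value over $\mathcal H$, plus $o(R)$. □

## 6. An example.

Let $H=L^2[0,1]$ and $[f,f]=\int f''^2$, with or without periodic boundary conditions. In both cases $q_j\sim(\pi j)^4$. Put

$$c_*=\frac{9\sqrt3}{10\pi}=0.496\ldots,\qquad c_{**}=12\sqrt2\cdot7^{-7/4}=0.563\ldots.$$

**COROLLARY 1.** *Suppose that $\rho\to\infty$, that $\ell$ is bounded, and that $n\ell^2/\rho^{1/4}\to A\in(0,\infty)$.*

(a) *If $A\le c_*$, then for every estimator and every $\varepsilon>0$, $\sup_{W\in\mathcal C}\Pr(\bar L>1-\varepsilon)\to1$.*

(b) *If $A>c_*$, there are filters $h$ and an $\varepsilon>0$ such that $\hat\Pi_h$ satisfies $\sup_{W\in\mathcal C}\Pr(L>1-\varepsilon)\to0$.*

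(c) *If $A>c_{**}$, the conclusion of* (b) *holds with filters for which every norm* (2) *is a multiple of one of the form $\int f^2+\alpha'\int f''^2$.*

PROOF. Note that $\nu\asymp\rho^{1/4}\to\infty$. Let $g_j=\{1-q_j/(9\rho)\}_+$ and $j_0=(9\rho)^{1/4}/\pi$. Riemann sums give

$$\sum g_j\sim\tfrac45j_0,\qquad\sum g_j^2\sim\tfrac{32}{45}j_0,\qquad\sum q_jg_j\sim\tfrac45\rho j_0.$$

Take $a$ proportional to $g$, with $\rho$ reduced by an arbitrarily small fixed fraction. Then $a\in\mathcal A$ for large $n$, and it follows that $D\ge\{c_*-o(1)\}\rho^{1/4}$. If $A\le c_*$, Lemma 1(c) gives $R\to1$, and (a) follows from Theorem 1(a).

For the other parts, let $g$ be a filter with $\tau(g)=O(\nu)$. Suppose that there are constants $b,\delta>0$ such that

$$\sum g_ja_j\ge b\ \text{ on }\mathcal A,\qquad n\ell^2b^2\ge(1+\delta)\sum g_j^2.$$

Put $h=cg$ and $x=1-cb$, where the constant $c>0$ satisfies $c(1+\ell)\le\delta/(1+\delta)$. Then

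$$B+Vs(x)\le1-(2c-c^2)b+c^2b^2\ell+\frac{cb}{1+\delta}\le x,$$

so Theorem 2 applies.

For (b), use the filter $g$ above. It has $b=8/9$ and $\sum g_j^2/b^2\sim c_*\rho^{1/4}$.

For (c), use $g_j=\{1+q_j/(7\rho)\}^{-1}$. Jensen's inequality gives $b=7/8$, and

$$\sum g_j^2\sim\frac{(7\rho)^{1/4}}\pi\int_0^\infty\frac{dv}{(1+v^4)^2}=\frac{3(7\rho)^{1/4}}{8\sqrt2}.$$

Hence $\sum g_j^2/b^2\sim c_{**}\rho^{1/4}$. □

Ordinary PCA on $p$ grid values, with $p$ proportional to $n$, is uninformative unless $n\ell^2>p$. Smoothing replaces $p$ by $c_*\rho^{1/4}$, and no method can replace it by less. Since $c_{**}/c_*<1.14$, the norm originally proposed by Silverman, tuned by (3), begins to recover the components with at most 14% more curves than the best possible procedure.
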